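# Persistence Diagrams of Noisy Images: A Phase Transition Beyond Sup-norm Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the persistence diagram of a continuous signal on $[0,1]^d$, $d\ge2$, observed on a fine pixel grid with i.i.d. noise that does not vanish in sup norm. Stability then only bounds the error by the noise amplitude. We show that there is a threshold length above which the bars of the signal separate from the noise bars. They converge to their true positions translated by a vector that does not depend on the signal, so they can be estimated consistently without smoothing.

For atomless noise whose support is a compact interval, we prove this in all degrees when $d\le3$, and in degrees $0$ and $d-1$ for all $d$. The translation is given by the extremes of the noise and by its quantiles at site percolation thresholds. For Gaussian noise whose sup norm tends to a positive constant, we prove it in all dimensions and degrees.

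In the plane, for bounded noise, the threshold is statistically sharp: no test based on the diagram, recorded at finitely many generic grey levels, consistently detects shorter bars. For Gaussian noise of fixed variance, this impossibility holds for bars of any length.

## Introduction

In Topological Data Analysis, a signal is summarized by its persistence diagram. This is a collection of bars $(b,e)$ recording the levels at which components, loops and cavities of the sublevel sets appear and disappear. For images, the diagram is often computed directly from the noisy pixels. Long bars are then read as features and short bars as noise.

Statistical theory justifies this reading through the sup-norm stability theorem of Cohen-Steiner et al. (2007). Bubenik et al. (2009) and Fasy et al. (2014) use it to obtain rates and confidence sets for plug-in diagrams. Such arguments give consistency only when the underlying estimator converges uniformly.

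Bobrowski et al. (2017) replace the plug-in diagram by an image persistence module. Henneuse (2024) applies image persistence to the sublevel sets of a histogram and obtains parametric rates for piecewise-constant signals, which cannot be estimated uniformly. This removes the need to control the *bias* in sup norm. The resulting bound is still a multiple of the sup norm of the pixel *noise*. It leaves open what the histogram's diagram contains when that norm does not vanish, and whether any treatment of this diagram could replace a non-plug-in method.

On the probabilistic side, limit theorems such as those of Hiraoka and Tsunoda (2018) describe the many small features created by noise. They are normalized by the volume and do not see finitely many signal bars. The closest results to ours are due to Bobrowski and Skraba (2020) and Duncan et al. (2020). For homogeneous random sets on a torus, they relate the birth of essential cycles to percolation thresholds. Arias-Castro and Grimmett (2013) use percolation to detect one anomalous region through cluster sizes. Dagdelen et al. (2026) study numerically how noise affects the diagrams of three-dimensional images. To our knowledge, neither the limiting position of the signal's bars nor the length at which they become visible has been determined.

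We consider the following model. Let $Q=[0,1]^d$ with $d\ge2$, let $f:Q\to\mathbb R$ be continuous, and put $\mathcal F_\lambda=\{f\le\lambda\}$. For $1/h\in\mathbb N$, let $C_h$ be the set of closed cubes of side $h$ tiling $Q$, called pixels. We observe
$$Y_H=f_H+\xi_H,\qquad H\in C_h,$$
where $f_H$ is the mean of $f$ on $H$ and the $\xi_H$ are i.i.d. The plug-in diagram $\operatorname{dgm}_k(Y)$ is the degree $k$ diagram of the filtration
$$\widehat{\mathcal F}_\lambda=\bigcup_{Y_H\le\lambda}H .$$
We write w.h.p. for "with probability tending to one as $h\to0$".

Let $p_c$ be the critical probability of site percolation on $\mathbb Z^d$ when neighbouring pixels share a $(d-1)$-face. Let $p_*$ be the critical probability when they need only share a vertex. We make one of two assumptions.

- **A1 (bounded noise).** The distribution function $G$ of $\xi_H$ is continuous and does not depend on $h$, and the support is a compact interval $[q_0,q_d]$. We set
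$$q_1=G^{-1}(p_*),\qquad q_{d-1}=G^{-1}(1-p_c),\qquad w_k=q_d-q_0 .$$
For $d=2$ the first two definitions agree, since $p_*+p_c=1$ (Russo, 1981). A degree $k\le d-1$ is *admissible* if $d\le3$ or $k\in\{0,d-1\}$.

- **A2 (critical Gaussian noise).** We have $\xi_H\sim\mathcal N(0,\sigma_h^2)$ with $\sigma_h\sqrt{2d\log(1/h)}\to a\in(0,\infty)$. We set
$$q_0=-a,\qquad q_1=\dots=q_{d-1}=0,\qquad q_d=a,\qquad w_k=a\gamma_k .$$
Here $\gamma_0^2=1+1/(3^d-1)$ and $\gamma_{d-1}^2=1+1/(2d)$. Definition 2 gives $\gamma_k>0$ in general. Every $k\le d-1$ is admissible.

Assumption **A2** describes the histogram in the white noise model $dX=f\,dt+\theta\,dW$, with $\sigma_h=\theta h^{-d/2}$, at the bandwidth where sup-norm consistency breaks down. Under either assumption, for admissible $k$, we define
$$\tau_k=w_k-(q_{k+1}-q_k)>0 .$$

### Contribution

Our main result identifies all the long bars of the plug-in diagram.

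**Theorem 1.** *Assume **A1** or **A2**. Let $f$ be continuous and $k$ admissible.*

*(i) Let $\ell>\tau_k$ be a real number that is not the length of a bar of $\operatorname{dgm}_k(f)$, and let $\varepsilon>0$. W.h.p. there is a bijection from the bars of $\operatorname{dgm}_k(f)$ longer than $\ell$ to the bars of $\operatorname{dgm}_k(Y)$ longer than $\ell+q_{k+1}-q_k$, which sends $(b,e)$ to within $\varepsilon$ of*
$$(b+q_k,\ e+q_{k+1}).$$

*(ii) For every $w<w_k$, the number of bars of $\operatorname{dgm}_k(Y)$ longer than $w$ tends to infinity in probability.*

Thus the noise creates a bulk of bars with lengths up to $w_k$, and a translated true bar lies beyond this bulk exactly when its original length exceeds $\tau_k$. This resembles the transition of Baik et al. (2005) for spiked random matrices. The table gives rounded values, using numerical estimates of $p_c$ and $p_*$. Sup-norm stability guarantees separation only for bars longer than $4$ in the uniform cases and $4a$ in the Gaussian case.

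| Noise | $d$ | $(q_0,\dots,q_d)$ | $(\tau_0,\dots,\tau_{d-1})$ |
|---|---|---|---|
| uniform on $[-1,1]$ | 2 | $(-1,\,-0.19,\,1)$ | $(1.19,\ 0.81)$ |
| uniform on $[-1,1]$ | 3 | $(-1,\,-0.80,\,0.38,\,1)$ | $(1.80,\ 0.82,\ 1.38)$ |
| **A2** | 2 | $(-a,\,0,\,a)$ | $(0.06a,\ 0.12a)$ |

One might hope to find shorter bars by a finer analysis of the bulk. In the plane this is impossible at finite precision. For a finite set $\Lambda$ of grey levels, let $D_\Lambda(Y)$ denote the diagrams, in degrees $0$ and $1$, of the image rounded up to $\Lambda\cup\{+\infty\}$.

**Theorem 2.** *Let $d=2$, $k\in\{0,1\}$, $\ell,\eta>0$, and let $\Lambda$ be finite. Assume one of the following.*

*(a) **A1** holds, $\ell<\tau_k$, and no two elements of $\Lambda$ differ by exactly $q_2-q_0$.*

*(b) The noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed.*

*Then there are Lipschitz signals $f_0,f_1$, independent of $h$, such that $\operatorname{dgm}_k(f_1)$ has a bar of length $\ell$, all finite bars of $f_0$ are shorter than $\eta$, and the corresponding images satisfy*
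$$\limsup_{h=2^{-n},\ n\to\infty} d_{TV}\big(D_\Lambda(Y^0),D_\Lambda(Y^1)\big)\le\eta .$$
*In case (b) with $k=0$, one may instead take $-\ell$ times the indicator functions of one rectangle and of two disjoint squares.*

Here $d_{TV}$ is the total variation distance between laws. The two error probabilities of any test based on $D_\Lambda$ therefore sum to at least $1-\eta-o(1)$. The proof of Theorem 1(i) only uses $D_\Lambda$ for a fine enough $\Lambda$, so the two theorems match in the plane under **A1**.

The last two signals in Theorem 2 belong to the classes of Henneuse (2024), whose estimator recovers their diagrams from the same data at the parametric rate. Yet no post-processing of $D_\Lambda$ reliably tells one object from two, whatever the contrast.

Section 1 gives the background and Section 2 describes the estimator suggested by Theorem 1. Sections 3 and 4 prove the two theorems, and Section 5 discusses their limits. Two technical lemmas are proved in the appendix.

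## 1 Background

### 1.1 Persistent homology

Homology is singular, with coefficients in a fixed field. For $s\le t$, let $\beta_k^{s,t}(f)$ be the rank of $H_k(\mathcal F_s)\to H_k(\mathcal F_t)$, and define $\beta_k^{s,t}(Y)$ likewise. The latter is the number of bars of $\operatorname{dgm}_k(Y)$ with $b\le s$ and $e>t$.

A continuous function on $Q$ is $q$-tame (Chazal et al., 2016). Its diagram has finitely many bars longer than any positive number, and for $s<t$,
$$\#\{(b,e):b<s,\ e>t\}\le\beta_k^{s,t}(f)\le\#\{(b,e):b\le s,\ e\ge t\}.\tag{1}$$

We use Alexander duality in the following form. For a compact polyhedron $P\subset\mathbb R^d$, the linking number is a perfect pairing between $H_k(P)$ and $\widetilde H_{d-k-1}(\mathbb R^d\setminus P)$, compatible with inclusions. In particular, for polyhedra $P\subset P'$, the rank of $H_{d-1}(P)\to H_{d-1}(P')$ is the number of bounded components of $\mathbb R^d\setminus P$ not contained in $P'$.

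### 1.2 Clusters

We identify a set of pixels with its union. For $B\subset C_h$, let $K(B)$ be the union of the pixels of $C_h\setminus B$.

**Definition 1.** A **low cluster** at level $\lambda$ is a component of $\{H:Y_H\le\lambda\}$ for vertex adjacency, that is, a component of $\widehat{\mathcal F}_\lambda$. A **high cluster** is a component of $\{H:Y_H>\lambda\}$ for face adjacency. A cluster is **small** if its sup-norm diameter is at most $r=h\log^2(1/h)$, and **large** otherwise.

**Lemma 1.** *Let $B$ range over the high clusters at level $\lambda$. Then $\widehat{\mathcal F}_\lambda=\bigcap_BK(B)$, and a reduced cycle of $\widehat{\mathcal F}_\lambda$ bounds there if and only if it bounds in every $K(B)$.*

*Proof.* A cell of the grid is missing from $\widehat{\mathcal F}_\lambda$ exactly when all pixels containing it are high. These pixels are face-connected, so the cell is then missing from exactly one $K(B)$. This proves the first claim. It also shows that the map of cellular complexes $C_*(Q,\widehat{\mathcal F}_\lambda)\to\bigoplus_BC_*(Q,K(B))$ is an isomorphism. As $Q$ is contractible, $\widetilde H_k(\widehat{\mathcal F}_\lambda)\cong\bigoplus_B\widetilde H_k(K(B))$. ∎

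Let $R$ be a box of pixels with sides shorter than $1$. Then $K(R)$ is contractible or homotopy equivalent to $S^{d-1}$, so
$$\widetilde H_k(K(R))=0\qquad\text{for }k\le d-2.\tag{2}$$

### 1.3 Percolation

The next two lemmas concern Bernoulli site percolation, for either adjacency.

**Lemma 2** (Menshikov, 1986; Antunović and Veselić, 2008). *Below the critical probability, there is $c>0$ such that the origin is joined to distance $n$ with probability at most $e^{-cn}$.*

**Lemma 3.** *Consider percolation on the pixels of side $h$ tiling $\mathbb R^d$, at a fixed parameter above the critical probability. Fix a loop $\Gamma:S^1\to\mathbb R^d$ and $\rho>0$. W.h.p. some closed walk through centres of open pixels, suitably parametrized, is within uniform distance $\rho$ of $\Gamma$.*

Lemma 3 belongs to the theory of Grimmett and Marstrand (1990), which is usually stated for face adjacency. Appendix A gives a proof covering both adjacencies.

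## 2 Procedure description

Near a point $x$, the set $\widehat{\mathcal F}_\lambda$ looks like percolation with parameter $\mathbb P(\xi_H\le\lambda-f(x))$. As $\lambda$ increases, isolated pixels appear at $f(x)+q_0$ and long paths at $f(x)+q_1$. Separating walls appear at $f(x)+q_{d-1}$, and the last holes close at $f(x)+q_d$. A class of degree $k$ is born with a $k$-chain and dies with a $(k+1)$-chain. This explains the translation in Theorem 1 and suggests the following estimator, for a chosen $\ell>\tau_k$.

**Step 1: removing the bulk.** Compute $\operatorname{dgm}_k(Y)$ and keep the bars longer than $\ell+q_{k+1}-q_k$.

**Step 2: correcting the bias.** Subtract $(q_k,q_{k+1})$ from each remaining bar.

Theorem 1(i) says that the output converges to the bars of $f$ longer than $\ell$. Under **A2**, no correction is needed in degrees $1\le k\le d-2$.

The width of the Gaussian bulk is set by the least costly pixel pattern that creates a bar. Such a pattern may touch $\partial Q$. For $0\le j\le d$, we therefore let $O_j$ be the set of unit pixels tiling $[0,\infty)^j\times\mathbb R^{d-j}$.

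**Definition 2.** Let $A,B$ be disjoint, finite, nonempty subsets of $O_j$. For $k\ge1$, they are **$k$-linked** if some $k$-cycle of $A$ does not bound in $O_j\setminus B$. They are **$0$-linked** if some pixel of $A$ lies in a bounded component of the union of the pixels of $O_j\setminus B$. We set
$$\gamma_k^2=\sup\Big(1-\frac jd\Big)\Big(\frac1{\#A}+\frac1{\#B}\Big),$$
the supremum being over all $j$ and all $k$-linked pairs in $O_j$.

Any finite $A$ with $H_k(A)\ne0$ is $k$-linked with the set of its vertex neighbours. Hence $\gamma_k>0$.

**Lemma 4.** *We have $\gamma_0^2=1+1/(3^d-1)$ and $\gamma_{d-1}^2=1+1/(2d)$.*

The proof is in Appendix B.

Suppose that $B$ lies in a small box touching exactly $j$ facets of $Q$. After rescaling, these facets bound a copy of $O_j$ containing $Q$. The pairs $(Q,K(B))$ and $(O_j,O_j\setminus B)$ have the same relative cells, so inclusion induces an isomorphism
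$$H_*(K(B))\cong H_*(O_j\setminus B).\tag{3}$$

## 3 Convergence results

### 3.1 Main proof

We compare the ranks of the two filtrations. The first proposition shows that small clusters create no bar longer than $w_k$. It is used to prove the second.

**Proposition 1.** *Assume **A1** or **A2** and fix $s,t$ with $t-s>w_k$. The following hold w.h.p.*

*(a) If $k\ge1$, every $k$-cycle of a small low cluster at level $s$ bounds in $\widehat{\mathcal F}_t$.*

*(b) If $k\le d-2$, every reduced $k$-cycle of $\widehat{\mathcal F}_s$ bounds in $K(B)$ for every small high cluster $B$ at level $t$.*

**Proposition 2.** *Assume **A1** or **A2**, let $k$ be admissible, and fix $s,t$ with $t-s>w_k$. Put $s'=s-q_k$ and $t'=t-q_{k+1}$. For every $0<\varepsilon<\tau_k/2$, w.h.p.*
$$\beta_k^{s'-\varepsilon,\,t'+\varepsilon}(f)\le\beta_k^{s,t}(Y)\le\beta_k^{s'+\varepsilon,\,t'-\varepsilon}(f).$$

*Proof of Theorem 1.* (i) Let $\mathcal D$ be $\operatorname{dgm}_k(f)$ translated by $(q_k,q_{k+1})$, and let $w'=\ell+q_{k+1}-q_k>w_k$. Since $\tau_k>0$, only finitely many bars of $\mathcal D$ are longer than $w_k$. Suppose that $t-s>w_k$ and that $s,t$ avoid their endpoints. Then (1) and Proposition 2 give, w.h.p.,
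$$\beta_k^{s,t}(Y)=\#\{(b,e)\in\mathcal D:b\le s,\ e>t\}.$$

Choose $\delta<\varepsilon$ such that $2\delta<w'-w_k$ and no bar of $\mathcal D$ has length within $2\delta$ of $w'$. Take a finite grid of levels, of mesh $\delta$, that avoids the endpoints above. Let it extend more than $w_k+2\delta$ beyond $[\min f+q_0-1,\max f+q_d+1]$, an interval which w.h.p. contains all pixel values.

By inclusion–exclusion, w.h.p. $\mathcal D$ and $\operatorname{dgm}_k(Y)$ have the same number of points in every grid square $(s_1,s_2]\times(t_1,t_2]$ with $t_1-s_2>w_k$. The same holds for the sets $(s_1,s_2]\times\{\infty\}$. These sets contain all bars longer than $w'$. Match the points inside each of them. This moves coordinates by less than $\delta$ and finite lengths by less than $2\delta$, so it preserves the property of being longer than $w'$.

(ii) We may assume $w>0$. Fix $\bar w\in(w,w_k)$. We choose a $k$-linked pair $(A,B)$ in some $O_j$ with $j<d$, and numbers $\alpha<\alpha'$ with $\alpha'-\alpha=\bar w$. A copy of the pair is *realized* if $\xi\le\alpha$ on $A$ and $\xi>\alpha'$ on $B$.

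Under **A1**, take $j=0$ and $q_0<\alpha<\alpha'<q_d$. A copy is realized with a fixed positive probability.

Under **A2**, choose the pair so that $v:=\bar w^2/(1/\#A+1/\#B)<(1-j/d)a^2$, and set
$$\alpha=-\frac{\bar w\,\#B}{\#A+\#B},\qquad\alpha'=\frac{\bar w\,\#A}{\#A+\#B}.$$
Then $\#A\,\alpha^2+\#B\,\alpha'^2=v$. A copy is realized with probability $h^{dv/a^2+o(1)}$, which is much larger than $h^{d-j}$.

Fix $x$ in the relative interior of a face of $Q$ of codimension $j$, and a neighbourhood of $x$ on which $|f-f(x)|\le\delta$, where $\delta<(\bar w-w)/2$. It contains of order $h^{-(d-j)}$ copies $(A_i,B_i)$ with disjoint bounding boxes. The number $N$ of realized copies therefore tends to infinity in probability.

Put $s=f(x)+\alpha+\delta$ and $t=f(x)+\alpha'-\delta$, so that $t-s>w$. A realized copy satisfies $A_i\subset\widehat{\mathcal F}_s$ and $\widehat{\mathcal F}_t\subset K(B_i)$. If $k=0$, the enclosed pixels lie in distinct components of $\widehat{\mathcal F}_t$. If $k\ge1$, (3) gives a cycle $z_i$ of $A_i$ that does not bound in $K(B_i)$. Every other $z_{i'}$ bounds in its own box, hence in $K(B_i)$. So these cycles are independent in $H_k(\widehat{\mathcal F}_t)$. In both cases $\beta_k^{s,t}(Y)\ge N$. ∎

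### 3.2 Proof of Proposition 1

In this proof a pixel is *low* if $Y_H\le s$ and *high* if $Y_H>t$.

Assume **A1**. Since $f$ is uniformly continuous and $t-s>q_d-q_0$, for small $h$ no box of side at most $r$ contains both a low and a high pixel. The bounding box of a small low cluster thus lies in $\widehat{\mathcal F}_t$, which gives (a). The bounding box $R$ of a small high cluster $B$ satisfies $\widehat{\mathcal F}_s\subset K(R)\subset K(B)$, and (2) gives (b).

Assume **A2**. Choose $\eta>0$ and an integer $M$ with
$$a^2(\gamma_k^2+2/M)+2\eta<(t-s)^2 .$$
Consider a box $R^+$ with sides at most $4r$ that touches exactly $j$ facets of $Q$, and a set $S$ of at most $2M$ of its pixels. There are at most $h^{-(d-j)-o(1)}$ such choices. The $\chi^2$ tail bound gives $\mathbb P(\sum_S\xi_H^2>v)\le h^{dv/a^2+o(1)}$ for fixed $v>0$. Hence w.h.p., for all such choices,
$$\sum_{H\in S}\xi_H^2\le(1-j/d)a^2+\eta .$$

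Let $m$ and $m'$ be the numbers of low and of high pixels in $R^+$, each capped at $M$, and suppose both are positive. The mean of $\xi$ over $m'$ high pixels exceeds its mean over $m$ low pixels by at least $t-s-o(1)$. By Cauchy–Schwarz,
$$(t-s-o(1))^2\le\Big(\frac1m+\frac1{m'}\Big)\big((1-j/d)a^2+\eta\big).$$
So w.h.p. every such box with $m,m'\ge1$ satisfies
$$\Big(1-\frac jd\Big)\Big(\frac1m+\frac1{m'}\Big)>\gamma_k^2+\frac2M.\tag{4}$$
We show that a failure of (a) or (b) contradicts (4). In each case $R$ is the bounding box of the small cluster, and $R^+$ is the box of pixels of $C_h$ within distance $r$ of $R$. Note that $r/h>M$ for small $h$.

Suppose that (a) fails for a cycle $z$ of a small low cluster $A$. By Lemma 1, there is a high cluster $B$ such that $z$ does not bound in $K(B)$. Since $z$ bounds in $R$, the cluster $B$ has a pixel in $R$.

- If $\#B<M$, then $B\subset R^+$, and $(A,B)$ is $k$-linked in $O_j$ by (3). As $1/m\le1/\#A+1/M$ and $1/m'\le1/\#B$, this contradicts (4).
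- If $\#B\ge M$, then $m'=M$ because $B$ is connected. Also $H_k(A)\ne0$, so $(1-j/d)/\#A\le\gamma_k^2$. This again contradicts (4).

Suppose that (b) fails for a cycle $z$ and a small high cluster $B$. If $k=0$, some low pixel lies in a component of $K(B)$ other than the one containing $K(R)$. This pixel is in $R$ and is $0$-linked with $B$, which contradicts (4). If $k\ge1$, we may assume that $z$ lies in a single low cluster $A$. By (2), $A$ has a pixel in $R$.

- If $\#A<M$, then $A\subset R^+$ and $(A,B)$ is $k$-linked, which contradicts (4).
- If $\#A\ge M$, then $m=M$. By (3), $H_k(O_j\setminus B)\ne0$, so some finite set is $k$-linked with $B$. Hence $(1-j/d)/\#B\le\gamma_k^2$, which contradicts (4). ∎

### 3.3 Proof of Proposition 2

We first transfer the percolation estimates to the image.

**Lemma 5.** *Fix $\lambda\in\mathbb R$ and $\varepsilon,\rho>0$. Each of the following holds w.h.p.*

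*(a) All $\xi_H$ lie in $[q_0-\varepsilon,q_d+\varepsilon]$. A fixed ball centred in $Q$ contains a pixel with $\xi_H\le q_0+\varepsilon$ and one with $\xi_H\ge q_d-\varepsilon$.*

*(b) At level $\lambda$, every low cluster meeting $\{f\ge\lambda-q_1+\varepsilon\}$ is small, and so is every high cluster meeting $\mathcal F_{\lambda-q_{d-1}-\varepsilon}$.*

*(c) Under **A1**, a fixed loop in $\mathcal F_{\lambda-q_1-\varepsilon}$ is within uniform distance $\rho$ of a loop in $\widehat{\mathcal F}_\lambda$. A fixed loop in $\mathbb R^d\setminus\mathcal F_{\lambda-q_{d-1}+\varepsilon}$ is within $\rho$ of a loop in $\mathbb R^d\setminus\widehat{\mathcal F}_\lambda$.*

*Proof.* Part (a) is the usual behaviour of the extremes of order $h^{-d}$ independent variables.

For (b), a large low cluster meeting the given set contains a path of diameter at least $r/3$ on which $\xi_H\le q_1-\varepsilon/2$. The probability of this inequality is eventually at most some fixed $p<p_*$. By Lemma 2, such a path exists with probability at most $h^{-d}e^{-c\log^2(1/h)}$. The argument for high clusters is the same, with $p_c$ and the inequality $\xi_H>q_{d-1}+\varepsilon/2$.

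For (c), extend the noise to all pixels of $\mathbb R^d$. Shrink the first loop slightly towards the centre of $Q$. Apply Lemma 3, with vertex adjacency, to the pixels with $\xi_H\le q_1+\varepsilon/2$. For a small enough tolerance, the pixels of the walk lie in $Q$ and have $Y_H\le\lambda$.

For the second loop, use face adjacency and the pixels with $\xi_H>q_{d-1}-\varepsilon$. For a small enough tolerance, every pixel of the walk is outside $Q$ or has $Y_H>\lambda$. The walk meets no other pixel, so it avoids $\widehat{\mathcal F}_\lambda$. ∎

Part (c) also applies to paths, traversed back and forth. Decreasing $\varepsilon$ strengthens Proposition 2, so we assume $\varepsilon<t-s-w_k$. By uniform continuity, a polyhedron can be inserted between the sublevel sets of $f$ at any two distinct levels.

**Upper bound.** In the spirit of Henneuse (2024), we remove spurious cycles by passing to the image of a map between modified sets. Let $X=\widehat{\mathcal F}_s$ if $k=0$, and otherwise let $X$ be the union of the large low clusters at level $s$. Let $Z=\widehat{\mathcal F}_t$ if $k=d-1$, and otherwise let $Z$ be $\widehat{\mathcal F}_t$ together with the small high clusters at level $t$.

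By Proposition 1(a), $H_k(X)$ and $H_k(\widehat{\mathcal F}_s)$ have the same image in $H_k(\widehat{\mathcal F}_t)$. By Proposition 1(b) and Lemma 1, a cycle of $\widehat{\mathcal F}_s$ that bounds in $Z$ also bounds in $\widehat{\mathcal F}_t$. Thus, w.h.p.,
$$\beta_k^{s,t}(Y)=\operatorname{rank}\big(H_k(X)\to H_k(Z)\big).$$
Suppose that **A2** holds, or that $d=2$, or that $(d,k)=(3,1)$. In each case Lemma 5(a,b) gives
$$X\subset\mathcal F_{s'+\varepsilon}\subset\mathcal F_{t'-\varepsilon}\subset Z,$$
and the upper bound follows.

It remains to treat $k\in\{0,d-1\}$ under **A1**. Choose polyhedra with
$$\mathcal F_{s'+\varepsilon/2}\subset P\subset\mathcal F_{s'+\varepsilon},\qquad\mathcal F_{t'-\varepsilon}\subset P'\subset\mathcal F_{t'-\varepsilon/2}.$$
It suffices to bound $\beta_k^{s,t}(Y)$ by the rank of $H_k(P)\to H_k(P')$.

Let $k=0$. For small $h$, the set $E=\mathcal F_{s'+\varepsilon/2}$ contains $\widehat{\mathcal F}_s$. Since $s'+\varepsilon+q_d<t$, there is a fixed $\rho>0$ such that the $2\rho$-neighbourhood of $E$ in $Q$ lies in $\widehat{\mathcal F}_t$. Fix a finite $\rho$-net of $E$. Every component of $\widehat{\mathcal F}_t$ meeting $\widehat{\mathcal F}_s$ contains a net point. By Lemma 5(c), w.h.p. any two net points joined in $P'$ are joined in $\widehat{\mathcal F}_t$. So $\beta_0^{s,t}(Y)$ is at most the number of components of $P'$ meeting $P$.

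Let $k=d-1$. The set $E=\{f\ge t'-\varepsilon/4\}$ misses $P'$ and, for small $h$, contains every pixel with $Y_H>t$. Since $t'-\varepsilon+q_0>s$, a fixed $2\rho$-neighbourhood of $E$ misses $\widehat{\mathcal F}_s$. Take a finite $\rho$-net of $E$ and one more point far outside $Q$. By Lemma 5(c), w.h.p. any two of these points joined in $\mathbb R^d\setminus P$ are joined in $\mathbb R^d\setminus\widehat{\mathcal F}_s$.

Every bounded component of $\mathbb R^d\setminus\widehat{\mathcal F}_s$ not contained in $\widehat{\mathcal F}_t$ contains a net point. Choose one in each. The chosen points lie in distinct bounded components of $\mathbb R^d\setminus P$, none of which is contained in $P'$. Alexander duality gives the bound.

**Lower bound.** Now choose polyhedra with
$$\mathcal F_{s'-\varepsilon}\subset P\subset\mathcal F_{s'-\varepsilon/2},\qquad\mathcal F_{t'+\varepsilon/2}\subset P'\subset\mathcal F_{t'+\varepsilon}.$$
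The rank $N$ of $H_k(P)\to H_k(P')$ is at least $\beta_k^{s'-\varepsilon,t'+\varepsilon}(f)$. By duality, there are $k$-cycles $z_1,\dots,z_N$ in $P$ and reduced $(d-k-1)$-cycles $y_1,\dots,y_N$ in $\mathbb R^d\setminus P'$ whose linking matrix is the identity. Fix $\rho>0$ so that the $\rho$-neighbourhoods of the $z_i$ miss those of the $y_j$.

We show that w.h.p. each $z_i$ is homologous, within its neighbourhood, to a cycle of $\widehat{\mathcal F}_s$, and each $y_j$ to a cycle of $\mathbb R^d\setminus\widehat{\mathcal F}_t$. The linking matrix is then unchanged, and so $\beta_k^{s,t}(Y)\ge N$. The following cases cover every admissible degree.

- *Cycles of dimension $0$.* Move each point lying in $Q$ to the centre of a nearby pixel with extreme noise, as given by Lemma 5(a).

- *The case $(d,k)=(3,1)$ under **A1**.* The cycles may be taken to be combinations of loops. Apply Lemma 5(c) and straight-line homotopies.

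- *A cycle $z=z_i$ with $k\ge1$ and $q_k=q_{d-1}$.* Replace $z$ by a homologous cellular cycle in the union of the pixels it meets. Let $\mathcal B$ be the family of high clusters at level $s$ that touch this cycle. They are small by Lemma 5(b). Write $z=\partial c$ with $c$ a cellular chain of $Q$. Let $c'$ be the part of $c$ carried by cells missing from some $K(B)$ with $B\in\mathcal B$. Then $z-\partial c'=\partial(c-c')$ lies in $K(B)$ for $B\in\mathcal B$. For any other high cluster $B$, both $z$ and $c'$ lie in $K(B)$. By Lemma 1, $z-\partial c'$ lies in $\widehat{\mathcal F}_s$. The chain $c'$ stays within $O(r)$ of $z$.

- *A cycle $y=y_j$ of dimension $m\ge1$, with $q_{k+1}=q_1$.* Let $U$ be the union of the low clusters at level $t$ that meet $y$. They are small by Lemma 5(b). Let $\Omega$ be the open $\rho$-neighbourhood of $y$ with all other low clusters removed. This open set contains $y$ and the compact set $U$. By excision, $H_m(\Omega,\Omega\setminus U)\cong H_m(\mathbb R^d,\mathbb R^d\setminus U)$. The class of $y$ vanishes there because $H_m(\mathbb R^d)=0$. So $y$ is homologous in $\Omega$ to a cycle of $\Omega\setminus U\subset\mathbb R^d\setminus\widehat{\mathcal F}_t$. ∎

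## 4 Impossibility below the threshold

### 4.1 Main proof

We build two signals from the same pieces, glued in different orders along short seams. The seams change the bar counts by a small multiple of $1/h$. The noise elsewhere smooths these counts on the scale $1/h$ and hides the difference.

In case (b) of Theorem 2, put $q_0=-\infty$ and $q_2=+\infty$. Knowing $D_\Lambda(Y)$ amounts to knowing $\beta_i^{s,t}(Y)$ for $i\in\{0,1\}$ and $s\le t$ in $\Lambda$.

**Proposition 3.** *Let the noise be as in Theorem 2. Suppose that the signal agrees on $[0,1/4]\times[0,1]$ with a continuous function $\varphi$ of range $I$. Let $J$ be the set of triples $(i,s,t)$ as above such that $c+q_0<s$ and $t<c+q_2$ for some $c\in I$. Then $D=(\beta_i^{s,t}(Y))_{(i,s,t)\in J}$ satisfies*
$$d_{TV}(D,D+v)\le Ch\|v\|_1\qquad\text{for all }v\in\mathbb Z^J,$$
*where $C$ depends only on $\varphi$, $\Lambda$ and the noise law.*

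*Proof of Theorem 2.* **The signals.** Fix an integer $m>\ell/\eta$. Let $\delta$ be a negative power of $2$ with $3m\delta\le1/4$. We define continuous functions $g_0,g_1$ on $[0,1]$. Both equal $1$ on $[0,1/2]$, then make $3m$ linear steps of width $\delta$ and height $\pm1/m$, and then equal $0$. For $g_1$, take $m$ steps down, $m$ up and $m$ down. For $g_0$, repeat "down, up, down" $m$ times. For $\nu\in\{0,1\}$, set
$$u_\nu(x)=g_\nu(x_1)\Big(1-\frac{|x_2-1/2|}{\max(\delta,\,1/2-x_1)}\Big)_+ .$$
Let $f_\nu=-\ell u_\nu$ if $k=0$, and $f_\nu=\ell u_\nu$ if $k=1$.

For $c>0$, the set $\{u_\nu\ge c\}$ retracts vertically onto $\{g_\nu\ge c\}\times\{1/2\}$. For $c\ge0$, the set $\{u_\nu\le c\}$ is connected, and its holes correspond to the components of $\{g_\nu>c\}$ not containing $0$. Hence all finite bars are in degree $k$. The signal $f_1$ has one, of length $\ell$, and $f_0$ has $m$, of length $\ell/m$.

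On $[0,1/4]\times[0,1]$, both signals agree with a function $\varphi$ that does not depend on $m$ or $\delta$. Its range $I$ is the whole range of $f_0$ and $f_1$.

**Entries outside $J$.** These occur only in case (a). If $s\le\min I+q_0$, then $\widehat{\mathcal F}_s$ is almost surely empty and the entry is $0$. Otherwise $\widehat{\mathcal F}_s$ is nonempty w.h.p., and either $t\ge\max I+q_2$ or $t-s>q_2-q_0$. In the first case $\widehat{\mathcal F}_t=Q$. In the second, Theorem 1(i) shows that w.h.p. no finite bar contains $[s,t]$, because $\ell<\tau_k$. In both cases the entry is $1$ in degree $0$ and $0$ in degree $1$, for either signal. It therefore suffices to compare the vectors $D^0,D^1\in\mathbb Z^J$.

**Coupling.** The signals agree outside $3m$ rectangles of size $\delta\times2\delta$, one for each step. They differ by a permutation of these rectangles, since $g_0$ and $g_1$ cross each interval $[(n-1)/m,n/m]$ twice downwards and once upwards. For dyadic $h\le\delta$, the rectangles are unions of pixels. Couple the images by applying the same permutation to the noise.

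Delete the outermost layer of pixels of each rectangle. The two remaining filtered complexes are isomorphic, and $O(m\delta/h)$ cells have been deleted. In terms of cycles $Z_s$ and boundaries $B_t$, we have $\beta^{s,t}=\dim(Z_s+B_t)-\dim B_t$. Each deleted cell thus changes a rank by a bounded amount, as in Hiraoka et al. (2018). Hence
$$\|D^0-D^1\|_1\le Cm\delta/h .$$

**Smoothing.** We convert this into a total variation bound by a standard device (see Röllin and Ross, 2015). Let $V$ be uniform on $\{1,\dots,L\}^J$ and independent of the images. Proposition 3 gives $d_{TV}(D^\nu,D^\nu+V)\le CLh$. The coupling gives $d_{TV}(D^0+V,D^1+V)\le Cm\delta/(Lh)$. With $L=\lceil\sqrt\delta/h\rceil$,
$$d_{TV}(D^0,D^1)\le Cm\sqrt\delta+o(1).$$
The constant does not depend on $\delta$, so we may choose $\delta$ to make the first term at most $\eta$.

For the last assertion, place a $2\delta\times\delta$ rectangle, or two disjoint $\delta\times\delta$ squares, at dyadic positions in the right half of $Q$. Choose them so that the signals differ by swapping two squares. Take $\varphi=0$. In case (b) the set $J$ contains every triple, and the coupling and smoothing steps apply unchanged. ∎

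### 4.2 Proof of Proposition 3

For $(i,s,t)\in J$, let $\mathbf e_{i,s,t}$ be the indicator vector of the triples $(i,\lambda,\lambda')$ with $s\le\lambda\le\lambda'\le t$. These triples all belong to $J$. The vectors are unitriangular for the inclusion order on intervals, so they form a basis of $\mathbb Z^J$. By the triangle inequality, it suffices to treat $v=\mathbf e_{i,s,t}$.

Let $s^-$ be the predecessor of $s$, and $t^+$ the successor of $t$, in $\Lambda\cup\{\pm\infty\}$. Call a pixel *dark* if $Y_H\in(s^-,s]$ and *light* if $Y_H\in(t,t^+]$. By the definition of $J$, there is a fixed square in $[0,1/4]\times[0,1]$ where both probabilities are bounded below. Pack this square with of order $h^{-2}$ disjoint blocks of $3\times5$ pixels. In each block, call pixel $(2,2)$ the *anchor* and pixel $(2,4)$ the *switch*.

Let $i=0$. A block is *ready* if its anchor is dark, its switch is dark or light, and its other pixels are light. Turning the switch from light to dark adds an isolated square at the levels of $\Lambda\cap[s,t]$ and changes nothing at the other levels. At levels above $t$, this square is in the component of the anchor, which appears at the same level of $\Lambda$ as the switch. So $D$ increases by exactly $\mathbf e_{0,s,t}$, whatever the pixels outside the block.

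Let $i=1$, and exchange dark and light in the definition. Turning the switch from dark to light opens a hole at the levels of $\Lambda\cap[s,t]$ and does not affect $H_0$. By duality, $\beta_1^{\lambda,\lambda'}(Y)$ counts the bounded components of $\mathbb R^2\setminus\widehat{\mathcal F}_\lambda$ containing the interior of a pixel with value above $\lambda'$. For $\lambda<s$, the switch and the light anchor are in the same component, so this count is unchanged. Thus $D$ increases by exactly $\mathbf e_{1,s,t}$.

By Chebyshev's inequality, at least $ch^{-2}$ blocks are ready, except with probability $O(h^2)$. Condition on the set of ready blocks and on all pixels other than their switches. Then $D=D'+S\,\mathbf e_{i,s,t}$, where $D'$ is fixed. Here $S$ is a sum of at least $ch^{-2}$ independent Bernoulli variables, with parameters bounded away from $0$ and $1$. Such a sum is unimodal and its largest atom is $O(h)$. Hence $d_{TV}(S,S+1)=O(h)$. ∎

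## 5 Discussion

Under our assumptions, the plug-in diagram remains informative after sup-norm consistency is lost. Its long bars carry a deterministic bias that depends on the noise law and on the pixel adjacency, and this bias can be removed. Below the threshold, in the setting of Theorem 2, the information is lost when the diagram is formed, although a local average of the image would distinguish the two signals. One must then act on the filtration itself, for instance by smoothing or by image persistence.

Several cases remain open. For bounded noise with $d\ge4$, the degrees $1\le k\le d-2$ would require percolation thresholds for surfaces, which are related to the conjectures of Bobrowski and Skraba (2020) and Duncan et al. (2020). Theorem 1 gives no rate and does not cover discontinuous signals. Theorem 2 does not cover exact real-valued diagrams or assumption **A2**. Its proof is also planar: for $d\ge3$, the seams contain of order $h^{1-d}$ pixels, which exceeds the fluctuation scale $h^{-d/2}$.

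## A Proof of Lemma 3

We combine the sprinkling method of Grimmett and Marstrand (1990), in a form close to that of Martineau and Tassion (2017), with a symmetrization argument of Bollobás and Riordan (2006). Besides Harris's inequality, we use two known results.

- Site percolation on an amenable transitive graph has at most one infinite cluster (Burton and Keane, 1989; Bollobás and Riordan, 2006, Chapter 5).
- There is an absolute constant $c_0$ with the following property (Friedgut and Kalai, 1996). Let $\eta<1/2$, and let $E\subset\{0,1\}^N$ be increasing and invariant under a transitive group of permutations. If $\mathbb P_p(E)>\eta$, then $\mathbb P_q(E)>1-\eta$ whenever $q\ge p+c_0\log(1/(2\eta))/\log N$.

Let $p_2$ be the given parameter, and fix $p<p_1<p_2$ with $p$ supercritical. In Steps 1 and 2 we work on $\mathbb Z^d$. We write $V_n(y)=y+[-n,n]^d$ and $V_n=V_n(0)$. A *quadrant* of $\partial V_n$ is one of the $d2^d$ images of $\{n\}\times[0,n]^{d-1}$ under the symmetries of the cube.

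**Step 1.** *For every $\eta>0$ there are $m,n_0$ such that*
$$\mathbb P_p(S\leftrightarrow T\text{ in }V_n)\ge1-\eta$$
*for all $n\ge n_0$, all quadrants $T$ and all $S\subset V_m$ with $\#S\ge m$.*

The covariance of the events $\{x\leftrightarrow\infty\}$ and $\{y\leftrightarrow\infty\}$ tends to zero as $|x-y|\to\infty$, by approximation with local events. By Chebyshev's inequality, $S$ meets the infinite cluster with probability tending to one as $m\to\infty$, uniformly in $S$. By Harris's inequality and symmetry,
$$\mathbb P_p(V_m\not\leftrightarrow T\text{ in }V_n)\le\mathbb P_p(V_m\not\leftrightarrow\infty)^{1/(d2^d)},$$
which also tends to zero. Now fix a large $m$. By uniqueness, with probability tending to one as $n\to\infty$, all sites of $V_m$ joined to $\partial V_n$ are joined to each other in $V_n$. These three facts prove the claim.

**Step 2.** *For every $\varepsilon>0$ there is $c>0$ such that, for all $x\ne0$,*
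$$\mathbb P_{p_1}\big(x\leftrightarrow0\text{ in }\{|z|\le2|x|\}\big)\ge c|x|^{-\varepsilon}.$$

Here $|\cdot|$ is the Euclidean norm, and we may assume that $|x|$ is large. Put $\kappa=1-1/(4d^2)$ and $R_i=\kappa^i|x|$. Each site lies in at most $n_d$ of the shells $\{R_{i+1}/4\le|z|\le2R_i\}$, where $n_d$ depends only on $d$. Let $\delta=\min(p,(p_1-p)/n_d)$.

Let $\omega_0$ be a $p$-percolation. Obtain $\omega_{i+1}$ from $\omega_i$ by opening each site of the $i$-th shell independently with probability $\delta$. Every $\omega_i$ has a product law with parameters in $[p,p_1]$. Let $E_i$ be the event that the $\omega_i$-cluster of $x$ in $\{|z|\le2|x|\}$ has at least $m$ sites and meets $\{|z|\le R_i\}$. Then $\mathbb P(E_0)\ge p^m$.

Condition on this cluster being a set $\mathcal C$ for which $E_i$ holds. If $\mathcal C$ meets $\{|z|\le R_{i+1}\}$, then $E_{i+1}$ holds. Otherwise, pick $y\in\mathcal C$ with $R_{i+1}<|y|\le R_i$. Let $n=\lfloor\|y\|_\infty/d\rfloor$, so that $V_n(y)$ lies in the $i$-th shell. Let $T$ be the quadrant of $\partial V_n(y)$ that points towards $0$ in every coordinate and is normal to a largest coordinate of $y$. For $z\in T$,
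$$|z|^2\le|y|^2-2n\|y\|_\infty+dn^2\le(1-d^{-2})|y|^2+|y| .$$
Suppose that $R_i$ exceeds a large constant $R^*$. Then $n\ge n_0$, and $T$ and its neighbours lie in $\{|z|\le R_{i+1}\}$. So $T$ misses both $\mathcal C$ and its outer boundary $\partial\mathcal C$.

Let $U$ be the set of sites of $\partial\mathcal C\cap V_n(y)$ adjacent to an open path that reaches $T$ inside $V_n(y)\setminus(\mathcal C\cup\partial\mathcal C)$. Consider first an unconditioned $p$-percolation. If all sites of $U$ are closed, then $\mathcal C$ is not joined to $T$ in $V_n(y)$. The set $\mathcal C\cap V_m(y)$ has at least $m$ sites, so Step 1 gives $\mathbb E_p(1-p)^{\#U}\le\eta$.

Our conditioning does not affect the sites that determine $U$, and they are open with probability at least $p$. Put $\zeta=\log(1-\delta)/\log(1-p)\le1$. By Jensen's inequality, the conditional probability that no site of $U$ is opened in $\omega_{i+1}$ is at most
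$$\mathbb E_p(1-\delta)^{\#U}\le\eta^\zeta .$$
Hence $\mathbb P(E_{i+1})\ge(1-\eta^\zeta)\,\mathbb P(E_i)$.

After at most $C_d\log|x|$ steps we have $R_i\le R^*$. By Harris's inequality, requiring all sites of $\{|z|\le R^*\}$ to be open costs a constant factor. Since $\zeta$ does not depend on $\eta$, taking $\eta$ small proves the claim.

**Step 3.** Return to pixels of side $h$. Cut $\Gamma$ into a fixed number $N_0$ of arcs of diameter at most $\rho/20$, and round their endpoints to pixel centres. By Step 2 and Harris's inequality, for small $h$ an open closed walk follows $\Gamma$ within $\rho/2$ with $p_1$-probability greater than $h^{2N_0\varepsilon}$.

Place $\Gamma$ in a torus of fixed, large integer side. Let $E$ be the event that some lattice translate of $\Gamma$ is followed within $\rho/2$. This event is increasing and translation invariant. For $\varepsilon$ small enough, the Friedgut–Kalai theorem gives $\mathbb P_{p_2}(E)\to1$.

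There is a bounded number $N_1$ of lattice translates of $\Gamma$ such that $E$ forces one of them to be followed within $\rho$. These $N_1$ increasing events have the same $p_2$-probability $\pi_h$, which is the probability in the lemma. Harris's inequality gives $(1-\pi_h)^{N_1}\le1-\mathbb P_{p_2}(E)$. Hence $\pi_h\to1$. ∎

## B Proof of Lemma 4

Index pixels by integer points. Recall that $\#(S+S')\ge\#S+\#S'-1$ for finite nonempty subsets of $\mathbb Z^d$.

Let $(A,B)$ be $0$-linked, and let $S$ be a bounded component of $O_j\setminus B$. If $j=0$, then $B\supset(S+\{-1,0,1\}^d)\setminus S$, so $\#B\ge3^d-1$. A single pixel and its neighbours attain this bound with $\#A=1$. If $j\ge1$, then $B\supset(S+\{0,1\}^d)\setminus S$, so $\#B\ge2^d-1$. The quantity in Definition 2 is then at most $(1-1/d)/(1-2^{-d})<1$. This gives $\gamma_0$.

Let $(A,B)$ be $(d-1)$-linked. Then $H_{d-1}(A)\ne0$, so $\mathbb R^d\setminus A$ has a bounded component, which contains the centre of a pixel. Each of the $2d$ axis rays from this centre meets $A$, so $\#A\ge2d$. Equality holds, with $j=0$ and $\#B=1$, when $A$ consists of the face neighbours of the single pixel of $B$. This gives $\gamma_{d-1}$. ∎
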